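# Exact Minimax Rates for Isotonic Distributional Regression with Many Correlated Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression (IDR) estimates conditional distributions that increase with the covariates, and positive dependence between the covariates is thought to help it. We determine how much such dependence can help any estimator. The setting has $n$ observations, a bounded response and $d$ Gaussian covariates under the componentwise order, with the excess continuous ranked probability score as loss. Let $\rho\ge0$ be bounded away from one. If all correlations equal $\rho$ and $\log d\ge(\log\log n)^2$, the minimax risk has exact order
$$\min\Big\{1,\ \frac{\sqrt{\min(\log d,N)}}{\sqrt\rho\,N}\Big\},\qquad N=\log(2+n/\log d).$$
If the correlations are only known to be at least $\rho$ and $\log d\ge(\log n)^2$, the exact order is $\min\{1,\sqrt{\log\log d/(\rho\log n)}\}$. Neither smoothness nor sparsity is assumed. For a fixed common correlation in $(0,1)$, IDR is uniformly consistent exactly when $d=o(\log n)$, whereas the best estimator is uniformly consistent exactly when $\log d=o(n)$. The upper bounds come from reconstructing a function, one axis at a time, from the values of a low-degree approximation on a random grid.

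## 1 Introduction

Probabilistic forecasts are often obtained by regressing the distribution of a response on a long list of related predictors. Ensemble weather prediction is a typical case. There are dozens of covariates, they are positively correlated, and an increase in any of them points to a larger outcome.

Henzi, Ziegel and Gneiting (2021) proposed isotonic distributional regression (IDR) for such problems. The method minimizes the mean continuous ranked probability score (CRPS) subject to stochastic monotonicity. For a fixed number $d$ of covariates they prove uniform consistency, under conditions that they illustrate with positively correlated Gaussian vectors. They suggest that some positive dependence is needed for good performance, but that it does not alter the rate of convergence. We ask how far consistency extends when $d$ grows with the sample size $n$, and what a given amount of correlation is then worth.

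Most of the statistical literature keeps $d$ fixed. For one covariate, Mösching and Dümbgen (2020) give uniform rates, and Madrid Padilla et al. (2025) obtain the rate $n^{-2/3}$ in CRPS. For the conditional mean and $d\ge2$, the minimax rate is $n^{-1/d}$ up to logarithmic factors (Han et al., 2019; Deng and Zhang, 2020). Results for large $d$ restrict the regression function further, through sparsity (Gamarnik and Gaudio, 2019) or a bound on its total influence (Biau, 2026). Without such restrictions, monotone functions of independent bits require about $\exp(\sqrt d)$ observations, up to a logarithmic factor in the exponent (Bshouty and Tamon, 1996; Blum et al., 1998).

It is known why a common factor should help. A monotone function has small total influence at most values of a common bias parameter, and is then close to a function of few coordinates (Friedgut, 1998; Dinur and Safra, 2005). Keller et al. (2012), Austin (2016) and Bouyrie (2017) give continuous versions of the second step. These tools suffice for consistency under equal correlations, but they do not give the rate, and they rely on product structure. Polynomial regression (Klivans et al., 2008) applies to other Gaussian designs, but its cost at degree $K$ is about $d^K$ observations.

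We prove upper and lower bounds that match up to constants, jointly in $n$, $d$ and a correlation parameter $\rho$ bounded away from one. Theorem 2.1 treats equal correlations for $\log d\ge(\log\log n)^2$. Theorem 2.2 treats arbitrary correlations of at least $\rho$ for $\log d\ge(\log n)^2$. Theorem 2.3 identifies the dimension at which IDR itself breaks down. All three concern Gaussian covariates and a bounded response.

For illustration, take $d=n$ equicorrelated covariates. The minimax risk is of order $\min\{1,(\rho\log n)^{-1/2}\}$, so uniformly consistent estimation is possible exactly when $\rho\log n\to\infty$. In contrast, for any fixed $\rho\in(0,1)$, IDR asymptotically predicts the sign of the average covariate no better than a constant forecast.

Section 2 states the rates and their consequences for consistency. Section 3 presents the approximation results behind the upper bounds, and Section 4 is a discussion. Proofs are in the appendices.

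## 2 Minimax rates

### 2.1 Preliminaries

Let $X$ be a centred Gaussian vector in $\mathbb R^d$ with unit variances and correlation matrix $\Sigma$, which may be singular. Its support carries the componentwise order $\preceq$. The response $Y$ lies in $[0,1]$ and has conditional distribution function $F_x$ given $X=x$. The model $F$ is *isotonic* if $x\preceq x'$ implies $F_x(y)\ge F_{x'}(y)$ for all $y$.

An estimator $\hat F$ is computed from $n$ independent copies of $(X,Y)$. Its risk is
$$\mathcal R(\hat F;F,\Sigma)=\mathbb E\int_0^1\big(\hat F_X(y)-F_X(y)\big)^2\,dy,$$
where $X$ is independent of the training data. This is the expected CRPS of $\hat F$ minus that of the ideal forecast.

Let $\Sigma_\rho$ have all off-diagonal entries equal to $\rho$, and let $\mathcal S_\rho$ be the set of correlation matrices with all entries at least $\rho$. Define
$$R_n(d,\rho)=\inf_{\hat F}\sup_F\mathcal R(\hat F;F,\Sigma_\rho),\qquad R_n^*(d,\rho)=\inf_{\hat F}\sup_{\Sigma\in\mathcal S_\rho}\sup_F\mathcal R(\hat F;F,\Sigma),$$
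with suprema over isotonic $F$. We call an estimator *uniformly consistent* if its worst-case risk tends to zero.

Throughout, $n\ge16$, $d\ge2$ and $\rho_0\in(0,1)$ is fixed. The letters $c,C$ denote positive constants that depend at most on $\rho_0$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$, and we read $1/0$ as $\infty$. The $L^2$ norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\varphi,\Phi$ are the standard normal density and distribution function.

### 2.2 Equal correlations

**Theorem 2.1 (equal correlations).** *Let $0\le\rho\le\rho_0$ and $\log d\ge(\log\log n)^2$. Put $N=\log(2+n/\log d)$ and $L=\min(\log d,N)$. Then*
$$R_n(d,\rho)\asymp\min\Big\{1,\ \frac{\sqrt L}{\sqrt\rho\,N}\Big\}.$$

For fixed $\rho>0$ there are three regimes. Up to $d=n$, the risk grows like $\sqrt{\log d}/\log n$. It then stays at order $(\log n)^{-1/2}$ as long as $\log d\le n^a$, for any fixed $a<1$. It rises to order one only as $\log d$ approaches $n$.

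The functions in the lower bound use groups of unusually large covariates as addresses. If exactly one group is active, the response copies the sign of a further, unknown covariate attached to that group. Larger groups allow more addresses, but they confine the common factor to a narrower interval. The rate reflects the best balance between these two effects.

### 2.3 Arbitrary positive correlations

**Theorem 2.2 (correlations bounded below).** *Let $0\le\rho\le\rho_0$ and $\log d\ge(\log n)^2$. Then*
$$R_n^*(d,\rho)\asymp\min\Big\{1,\ \sqrt{\frac{\log\log d}{\rho\log n}}\Big\}.$$
*The upper bound is attained by an estimator that depends on neither $\Sigma$ nor $\rho$. The lower bound holds for a single known matrix in $\mathcal S_\rho$.*

In particular, raising some of the correlations above $\rho$ can make the problem harder. With $d=\lceil e^{\sqrt n}\rceil$ and fixed $\rho>0$, the risk tends to zero under $\Sigma_\rho$ but is of order one under a suitable matrix in $\mathcal S_\rho$.

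### 2.4 Consistency

We recall the IDR prediction rule of Henzi et al. (2021). At threshold $y$, let $\hat f_1,\dots,\hat f_n$ be the isotonic least squares fit to the indicators $1\{Y_i>y\}$. At a new point $x$, the estimate of $1-F_x(y)$ is the average of
$$\max\{\hat f_i:X_i\preceq x\}\quad\text{and}\quad\min\{\hat f_i:X_i\succeq x\}.\tag{1}$$
If only one of the two sets is nonempty, its bound is used alone. If both are empty, the empirical frequency is used.

**Theorem 2.3 (range of IDR).** *Fix $\rho\in(0,1)$, and let $\Sigma=\Sigma_\rho$ and $d=d_n$.*

*i) IDR is uniformly consistent if and only if $d=o(\log n)$.*

*ii) Let $Y$ be the indicator that the average of the covariates is positive. If $d/\log n\to\infty$, the limit inferior of the risk of IDR is at least $1/4$, which is the risk of the constant probability forecast $1/2$.*

**Corollary 2.4 (range of the best estimator).** *Fix $\rho\in(0,1)$ and let $d=d_n$. Then $R_n(d,\rho)\to0$ if and only if $\log d=o(n)$, and $R_n^*(d,\rho)\to0$ if and only if $\log\log d=o(\log n)$.*

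## 3 Approximation from a random grid

Functions of degree $K$ in $d$ variables have about $d^K$ parameters. On a grid with $t$ axes and $m$ points per axis, they have at most $(tm)^K$. We show that the grid values suffice when the target function is nearly linear along each axis, with coefficients of small $\ell^1$ norm.

### 3.1 Reconstruction along the axes

Let $z_1,\dots,z_t$ be independent random elements, and let $z_{-r}$ denote all of them except $z_r$. For each $r$, fix a dictionary of at most $D$ functions of $z_r$, where $D\ge2$. Each dictionary function is either bounded by one in absolute value or standard normal.

Let $\Pi_r$ be the orthogonal projection, in the variable $z_r$, onto the span of the dictionary. Given $B\ge1$, let $\mathcal K_r$ be the set of linear combinations of dictionary functions whose coefficients have $\ell^1$ norm at most $B$. For a function $u$ of $(z_1,\dots,z_t)$, put
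$$\delta(u)=\sum_{r=1}^t\Big[\|u-\Pi_ru\|^2+\mathbb P\{\Pi_ru(\cdot,z_{-r})\notin\mathcal K_r\}\Big].$$
For $1\le K\le t$, let $\mathcal V_K$ be the space of sums of square integrable functions that each depend on at most $K$ of the $z_r$.

**Lemma 3.1 (grid reconstruction).** *Draw $m\ge\max(2,\log D)$ independent copies of each $z_r$. From these and the dictionaries one can construct a finite family $\mathcal G$ of $[0,1]$-valued functions, with $\log\#\mathcal G\le C(tm)^{K+1}$, such that*
$$\mathbb E\min_{v\in\mathcal G}\|v-u\|^2\le\|p-u\|^2+\delta(u)+CtB^2\sqrt{(\log D)/m}$$
*for every $[0,1]$-valued $u$ and every $p\in\mathcal V_K$.*

The important feature is that the error $\|p-u\|^2$ is not amplified, although the reconstruction takes $t$ steps. The procedure resembles the decoding of product codes. In the Gaussian case, related ideas are the splitting of a vector into independent summands (Kane, 2011) and the restriction of polynomials to random subspaces (Ghazi et al., 2018).

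### 3.2 Finite alphabets

Give $[q]^D=\{1,\dots,q\}^D$ the uniform distribution. Let $\mathbb E_j$ average over coordinate $j$, and define
$$\Delta_jg=g-\mathbb E_jg,\qquad \operatorname{Inf}(g)=\sum_j\mathbb E|\Delta_jg|.$$

**Proposition 3.2.** *Let $q,D\ge2$ and $1\le K\le q$. There is a random finite family $\mathcal G$ of $[0,1]$-valued functions, with $\log\#\mathcal G\le q^{CK}\log D$, such that every $g:[q]^D\to[0,1]$ satisfies*
$$\mathbb E\min_{v\in\mathcal G}\|v-g\|^2\le C\big(\operatorname{Inf}(g)/K+1/q\big).$$

For Boolean functions of bits, with total influence of order $K$ and at constant accuracy, Friedgut's argument leaves $e^{O(K^2)}$ relevant Fourier coefficients. Kelman et al. (2020) reduce this to $K^{O(K)}$. Proposition 3.2 gives an entropy bound of the latter order for alphabets of size about $K$. The cost in the exponent is then constant per bit, as the exact rate requires.

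### 3.3 Digits of Gaussian covariates

Let $\xi$ be standard Gaussian in $\mathbb R^d$. For increasing $g:\mathbb R^d\to[0,1]$, put $I(g)=\sum_j\mathbb E[\xi_jg(\xi)]$. This is the total geometric influence of Keller et al. (2012). Let $\bar g$ be the conditional expectation of $g$ given the first $s\ge1$ base-$q$ digits of every $\Phi(\xi_j)$. We regard $\bar g$ as a function on $[q]^{ds}$.

**Lemma 3.3.** *With $\lambda=s\log q$,*
$$\operatorname{Inf}(\bar g)\le C\Big(1+\frac{\sqrt\lambda}{\log q}\Big)I(g),\qquad \|g-\bar g\|^2\le\min\Big\{\frac{CI(g)}{\sqrt\lambda},\ de^{-\lambda}\Big\}.$$

## 4 Discussion

For equicorrelated Gaussian covariates, the failure of IDR beyond logarithmic dimension is a property of the method and not of the isotonic model. IDR uses only comparisons between observed points, and informative comparisons become rare once $d$ exceeds a multiple of $\log n$. Monotonicity still constrains the regression function between incomparable points, and a minimax estimator exploits this. The suggestion of Henzi et al. (2021) that dependence leaves the rate unchanged concerns fixed $d$, and our results do not contradict it.

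Our estimators search over very large families and are not proposed for practical use. The one in Theorem 2.1 uses the value of $\rho$. The lower bounds show that, in the ranges considered, faster than logarithmic rates require assumptions beyond monotonicity.

We do not determine the exact rates below those ranges. Under equal correlations, the obstacle is the condition $K\le q$ in Proposition 3.2. It would also be of interest to know whether the rate in Theorem 2.1 can be attained in polynomial time when $d=n$.

## Appendix A: Proofs for Section 3

**Proof of Lemma 3.1.** *Construction.* Let $z_r^1,\dots,z_r^m$ be the copies of $z_r$. For a $[0,1]$-valued function $v$, define $\mathcal D_rv$ as follows. Given $z_{-r}$, choose $w\in\mathcal K_r$ to minimize
$$\sum_{i=1}^m\big(w(z_r^i)-v(z_r^i,z_{-r})\big)^2,$$
breaking ties by the Euclidean norm of the coefficients. Let $\mathcal D_rv(z)$ be $w(z_r)$ truncated to $[0,1]$.

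For $p\in\mathcal V_K$, let $v_0$ be $p$ truncated to $[0,1]$ and rounded down to a multiple of $1/m$. Put $v_r=\mathcal D_rv_{r-1}$. The family $\mathcal G$ consists of all functions $v_t$ obtained in this way.

*Size.* The function $v_t$ depends only on the values of $v_0$ on the grid $\prod_r\{z_r^1,\dots,z_r^m\}$. These are determined by at most $m^{t+1}$ comparisons of the form $p(z)\ge i/m$. The restrictions of $\mathcal V_K$ to the grid form a vector space of dimension $M\le\binom tKm^K\le(tm)^K$, so their subgraphs have VC dimension at most $M+1$. Sauer's lemma gives $\#\mathcal G\le(m^{t+1}+1)^{M+1}$, which implies the stated bound.

*Error.* We have $\|v_0-u\|^2\le\|p-u\|^2+2/m$. Consider step $r$. Condition on $z_{-r}$ and on the copies of $z_1,\dots,z_{r-1}$, and take norms in the variable $z_r$ only. The section $v=v_{r-1}(\cdot,z_{-r})$ does not depend on the copies of $z_r$.

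Let $\Gamma$ be the largest absolute difference between the empirical and true inner products of two functions from the dictionary, augmented by $v$. All the products involved are uniformly subexponential. Bernstein's inequality therefore gives $\mathbb E\Gamma\le C\sqrt{(\log D)/m}$.

Suppose that $w_0=\Pi_ru(\cdot,z_{-r})$ lies in $\mathcal K_r$. Since $\mathcal K_r$ is convex, the empirical inner product of $w-v$ and $w-w_0$ is nonpositive. Hence
$$\langle w-\Pi_rv,\,w-w_0\rangle=\langle w-v,\,w-w_0\rangle\le2B(B+1)\Gamma\le4B^2\Gamma.$$
Expanding $\|\Pi_rv-w_0\|^2$ around $w$ gives
$$\|w-w_0\|^2\le\|\Pi_rv-w_0\|^2+8B^2\Gamma\le\|v-u\|^2+8B^2\Gamma.$$
Since $u-w_0$ is orthogonal to $w-w_0$,
$$\|w-u\|^2\le\|v-u\|^2+\|u-\Pi_ru\|^2+8B^2\Gamma.$$
Truncation can only reduce the left side. If instead $w_0\notin\mathcal K_r$, the squared error after truncation is at most one. Taking expectations and summing over $r$ proves the lemma. ∎

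**Proof of Proposition 3.2.** We may assume $\operatorname{Inf}(g)\le K\le q$, since otherwise any nonempty family will do. Let $g=\sum_Sg_S$ be the Hoeffding decomposition. As $|\Delta_jg|\le1$,
$$\sum_S\#S\,\|g_S\|^2=\sum_j\|\Delta_jg\|^2\le\operatorname{Inf}(g).\tag{2}$$

We first reduce $D$ by Friedgut's argument. Functions $h$ of degree at most $K$ on $[q]^D$ satisfy $\|h\|_4\le(3q)^{K/2}\|h\|$ (O'Donnell, 2014, Theorem 10.21). By duality,
$$\sum_{S\ni j,\ \#S\le K}\|g_S\|^2\le(3q)^K\|\Delta_jg\|_{4/3}^2\le(3q)^K(\mathbb E|\Delta_jg|)^{3/2}.$$
At most $D_0=(3q)^{2K}q^5$ coordinates have $\mathbb E|\Delta_jg|\ge(3q)^{-2K}q^{-4}$. By (2) and the last display, averaging out all other coordinates costs at most $\operatorname{Inf}(g)/K+1/q$ in squared norm. It does not increase $\operatorname{Inf}$. Taking a union over all choices of $\min(D,D_0)$ retained coordinates adds at most $D_0\log D$ to $\log\#\mathcal G$. So we may assume $D\le D_0$, and then $\log(1+qD)\le Cq^2$.

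Assign the coordinates independently and uniformly to $t=q^3$ blocks $z_1,\dots,z_t$. The dictionary of a block consists of the constant one and the indicators that a given coordinate of the block takes a given value. Put
$$u=\sum_Se^{-\#S/K}g_S,\qquad p=\sum_{\#S\le K}g_S\in\mathcal V_K.$$
The function $u$ is the expectation of $g$ after each coordinate is resampled with probability $1-e^{-1/K}$. Thus $0\le u\le1$ and $\operatorname{Inf}(u)\le q$. By (2), both $\|u-g\|^2$ and $\|p-g\|^2$ are at most $\operatorname{Inf}(g)/K$.

The projection $\Pi_r$ removes exactly those components that have at least two coordinates in block $r$. For a given $S$, the expected number of such blocks is at most $(\#S)^2/t$. Therefore
$$\mathbb E\sum_r\|u-\Pi_ru\|^2\le\max_{k\ge0}e^{-2k/K}k^2/t\le K^2/t\le1/q.$$
Moreover, $\Pi_ru$ is the block average of $u$ plus, for each $j$ in the block, the average of $\Delta_ju$ over the rest of the block. The $\ell^1$ norm of its coefficients thus has expectation at most $1+q\operatorname{Inf}(u)\le2q^2$. With $B=q^6$, Markov's inequality gives $\mathbb E\delta(u)\le3/q$. Lemma 3.1 with $m=q^{34}$ completes the proof. ∎

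**Proof of Lemma 3.3.** Fix $j$ and all coordinates other than $\xi_j$. Almost everywhere, the section of $g$ equals $\int1\{\xi_j>x\}\,d\mu(x)$ for a probability measure $\mu$ on $[-\infty,\infty]$. Its covariance with $\xi_j$ is $\int\varphi\,d\mu$.

Consider a step at a finite $x$, and put $\alpha=\Phi(-|x|)$. Standard Gaussian tail bounds give $\alpha\le C\alpha\sqrt{\log(1/\alpha)}\le C\varphi(x)$. Resampling the $i$th digit of $\Phi(\xi_j)$, or all digits from the $i$th onwards, changes the step with probability at most $\min(2\alpha,q^{1-i})$. Now
$$\sum_{i\le s}\min(2\alpha,q^{1-i})\le C\alpha\Big(1+\frac{\min\{\lambda,\log(1/\alpha)\}}{\log q}\Big)\le C\varphi(x)\Big(1+\frac{\sqrt\lambda}{\log q}\Big).$$
Integrate over $\mu$ and the other coordinates, and sum over $j$. Conditional expectation does not increase influences, so the first bound follows.

By the Efron–Stein inequality, applied to the discarded digits, and since $0\le g\le1$,
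$$\|g-\bar g\|^2\le\sum_j\mathbb E\int\min(2\alpha,e^{-\lambda})\,d\mu.$$
This is at most $de^{-\lambda}$. The integrand is also at most $C\varphi(x)/\sqrt\lambda$. To see this, use the bound $2\alpha$ if $\log(1/\alpha)\ge\lambda/2$, and use $e^{-\lambda}\le\alpha e^{-\lambda/2}$ otherwise. ∎

## Appendix B: Proofs for Section 2.2

We begin with three reductions, which also serve in Appendix C.

(a) *For upper bounds it suffices to estimate increasing regression functions from binary responses.* Suppose this can be done with mean squared error $\epsilon$. Apply the procedure to $1\{Y_i>k/n\}$ for $0\le k<n$, and use the result for $y\in[k/n,(k+1)/n)$. Monotonicity in $y$ bounds the risk by $2\epsilon+2/n$. Projection onto the distribution functions in $L^2[0,1]$, for each $x$, does not increase the risk. Neither does averaging over auxiliary randomness.

(b) *Selection from a finite family.* Let $\mathcal G$ be a finite family of $[0,1]$-valued functions, independent of $n$ observations with regression function $f$. The least squares choice $\hat f\in\mathcal G$ satisfies
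$$\mathbb E\|\hat f-f\|^2\le2\,\mathbb E\min_{v\in\mathcal G}\|v-f\|^2+C\,\mathbb E(1+\log\#\mathcal G)/n$$
(Györfi et al., 2002, Theorem 7.1).

(c) *For lower bounds it suffices to consider binary responses.* By Jensen's inequality, $\hat f(x)=1-\int_0^1\hat F_x(y)\,dy$ has mean squared error at most the risk of $\hat F$. We may also assume that $d$ exceeds any fixed constant. Otherwise $n$ is bounded under the hypotheses of either theorem, and the constant regression functions $1/3$ and $2/3$ give a lower bound of order one.

Under $\Sigma_\rho$ we write $X=\sqrt\rho\,Z\mathbf 1+\sqrt{1-\rho}\,\xi$, with $Z,\xi_1,\dots,\xi_d$ independent standard normal.

**Proof of the upper bound in Theorem 2.1.** We may assume that $\rho>0$ and that $N$ exceeds a large constant. Since $N\le\log n$, we then have $L\ge(\log N)^2$. Put
$$q=\lceil N\rceil,\qquad s=\lceil2L/\log q\rceil,\qquad K=\lfloor cN/\log q\rfloor.$$
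Choose $c$ so small that the factor $q^{CK}$ in Proposition 3.2 is at most $e^{N/4}$. Then $1\le K\le q$, and $\lambda=s\log q$ lies in $[2L,3L]$.

Let $g:\mathbb R^d\to[0,1]$ be increasing. Lemma 3.3 gives
$$\operatorname{Inf}(\bar g)/K\le CI(g)(\log q+\sqrt L)/N\le CI(g)\sqrt L/N.$$
It also bounds $\|g-\bar g\|^2$ by $CI(g)\sqrt L/N$ if $L=N$, and by $e^{-L}\le1/N$ if $L=\log d$. So the family from Proposition 3.2 satisfies
$$\mathbb E\min_{v\in\mathcal G}\|v-g\|^2\le C(1+I(g))\sqrt L/N,\qquad\log\#\mathcal G\le e^{N/4}\log(ds).\tag{3}$$

Now let $f$ be an increasing regression function. Split the range of $Z$ into intervals $J_1,\dots,J_q$ of equal probability, and put $g_i(\xi)=\mathbb E[f(X)\mid Z\in J_i,\xi]$. Each $g_i$ is increasing. As $f(X)$ increases with $Z$, its oscillations on the $J_i$ sum to at most one. Hence $\sum_i1\{Z\in J_i\}g_i(\xi)$ is within squared distance $1/q$ of $f(X)$.

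The variable $\sqrt\rho\sum_j\xi_j-\sqrt{1-\rho}\,Z$ is uncorrelated with $X$, and therefore independent of it. Consequently
$$\frac1q\sum_iI(g_i)=\sum_j\mathbb E[\xi_jf(X)]=\sqrt{\frac{1-\rho}{\rho}}\;\mathbb E[Zf(X)]\le\rho^{-1/2}.\tag{4}$$

Consider the functions
$$\mathbb E\Big[\sum_i1\{Z\in J_i\}v_i(\xi)\,\Big|\,X\Big],\qquad v_1,\dots,v_q\in\mathcal G.$$
Conditional expectation is a contraction. By (3) and (4), the best of these functions approximates $f$ with expected squared error at most $C\sqrt L/(\sqrt\rho N)$. The logarithm of their number is at most
$$qe^{N/4}\log(ds)\le Ce^{N/2}\log d\le Cne^{-N/2}.$$
Reductions (b) and (a) finish the proof. ∎

**Proof of the lower bound in Theorem 2.1.** We use a variant of the random monotone functions of Talagrand (1996), with the polynomial designs of Nisan and Wigderson (1994) in place of random sets.

*Parameters.* Put $M_0=500(1+n/\log d)$. Let $r$ be the least power of two that is at least $\min(M_0,\sqrt d)$, and set
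$$k=\lceil\log M_0/\log r\rceil,\qquad w=2k,\qquad M=r^k\ge M_0.$$
Then $\log r\ge cL$ and $w\log r\le CN$.

For large $d$ we have $11w\le\sqrt r$. Indeed, if $M_0\le\sqrt d$, then $w=2$ and $r\ge500$. Otherwise $\sqrt r\ge d^{1/4}$, while $w\le C\log n\le C\exp\sqrt{\log d}$. Since $r\le2\sqrt d$, also $wr\le d/2$.

*Groups.* Choose $w$ points of the field $\mathbb F_r$, and label $wr$ of the covariates by pairs consisting of a chosen point and a field element. A *group* is the graph, over the chosen points, of a polynomial of degree less than $k$. There are $M$ groups, each of size $w$. Distinct groups share fewer than $k$ elements, and any $j<k$ elements of a group lie in exactly $r^{k-j}$ groups.

Write $V=X/\sqrt{1-\rho}=\kappa Z\mathbf 1+\xi$, where $\kappa^2=\rho/(1-\rho)$. Define $\alpha$ and $\tau$ by $M\alpha^w=1/16$ and $1-\Phi(\tau)=\alpha$. Then $1/(4\sqrt r)\le\alpha\le1/2$ and $0\le\tau\le C\sqrt{\log r}$. Call a group $T$ *active* if $V_j>\tau$ for all $j\in T$. The event $E_0=\{|\kappa Z|\le1/(w(\tau+2))\}$ satisfies
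$$\mathbb P(E_0)\ge c\min\Big\{1,\frac1{w\sqrt{\rho\log r}}\Big\}\ge c\min\Big\{1,\frac{\sqrt L}{\sqrt\rho N}\Big\}.\tag{5}$$

The normal hazard rate at $x$ is at most $|x|+1$. On $E_0$, the probability $\alpha_Z=\mathbb P(V_j>\tau\mid Z)$ therefore lies between $e^{-1/w}\alpha$ and $e^{1/w}\alpha$. In particular $r\alpha_Z\ge w$. Given such a $Z$, and given that $T$ is active, the expected number of other active groups is at most
$$\sum_{j<k}\binom wjr^{k-j}\alpha_Z^{w-j}\le M\alpha_Z^w\Big(1+\frac1{r\alpha_Z}\Big)^w\le\frac{e^2}{16}<\frac12.$$
Let $E_T$ be the event that $E_0$ holds and $T$ is the only active group. These events are disjoint, and $\mathbb P(E_T)\ge c\,\mathbb P(E_0)/M$.

*Hypotheses.* Let $\theta$ assign to each group one of the $d'\ge d/2$ unlabelled covariates. Define the increasing function
$$f_\theta=\max_T1\{T\text{ is active and }V_{\theta(T)}>0\}.$$
On $E_T$ it equals $1\{V_{\theta(T)}>0\}$. Given $Z$ with $|\kappa Z|\le1$, two distinct unlabelled covariates have opposite signs with probability at least $1/4$, independently of the labelled ones. Thus $\|f_\theta-f_{\theta'}\|^2\ge c\,\mathbb P(E_0)$ whenever $\theta$ and $\theta'$ differ on at least half the groups.

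A Hamming ball of radius $M/2$ contains at most $2^Md'^{M/2}$ assignments. Greedy selection therefore gives a set $\Theta$ of assignments, any two differing on at least half the groups, with
$$\#\Theta\ge(d'/4)^{M/2}\ge d^{M/4}\ge2^{n+1}.$$
Draw $\theta$ uniformly from $\Theta$ and let $Y=f_\theta(X)$. Given the training covariates, there are at most $2^n$ response vectors. So any guess of $\theta$ is wrong with probability at least $1/2$. Applying this to the $f_\theta$ nearest to $\hat f$ gives $\mathbb E\|\hat f-f_\theta\|^2\ge c\,\mathbb P(E_0)$. Now use (5) and reduction (c). ∎

## Appendix C: Proofs for Section 2.3

Put $\Lambda=\log n/\log\log d$.

**Proof of the upper bound in Theorem 2.2.** Let $K=\lfloor c\Lambda\rfloor$ with a small universal $c$. If $\rho K<1$, the claim holds for any estimator, so assume $\rho K\ge1$.

*Consequences of monotonicity.* Write $X=A\xi$, where $\xi$ is standard Gaussian and $A$ has full column rank. The rows $a_j$ of $A$ are unit vectors with $\langle a_i,a_j\rangle\ge\rho$. The point $a$ of least norm in their convex hull satisfies $\langle a_j,a\rangle\ge|a|^2\ge\rho$. So the unit vector $\nu=a/|a|$ has $\langle a_j,\nu\rangle\ge\sqrt\rho$ for all $j$.

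Let $g(\xi)=f(A\xi)$, with $f$ increasing and $[0,1]$-valued. Suppose first that $g$ is smooth with bounded gradient. It is nondecreasing in every direction $h$ with $Ah\succeq0$. By Farkas' lemma, $\nabla g$ lies in the cone generated by the $a_j$. Every $b=\sum_j\beta_ja_j$ with $\beta_j\ge0$ satisfies $|b|\le\sum_j\beta_j\le\langle b,\nu\rangle/\sqrt\rho$. Since $\mathbb E\langle\nabla g,\nu\rangle=\mathbb E[g\langle\xi,\nu\rangle]\le1$, we obtain
$$\mathbb E|\nabla g|\le\rho^{-1/2},\qquad \mathbb E[g\xi]=\mathbb E\nabla g=\sum_j\beta_ja_j\ \text{ with }\ \sum_j|\beta_j|\le\rho^{-1/2}.\tag{6}$$

Let $g=\sum_ig_i$ be the Hermite decomposition by degree. We bound its tail as in Klivans et al. (2008). Let $\xi'$ be an independent copy of $\xi$. Differentiation in the angle $\gamma$ gives
$$2\sum_i(1-\cos^i\gamma)\|g_i\|^2\le\mathbb E|g(\xi)-g(\xi\cos\gamma+\xi'\sin\gamma)|\le\gamma\,\mathbb E|\nabla g|.$$
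With $\gamma=K^{-1/2}$ this yields
$$\sum_i\min(1,i/K)\|g_i\|^2\le C/\sqrt{\rho K}.\tag{7}$$
Ornstein–Uhlenbeck smoothing preserves monotonicity and range, so (7) extends to nonsmooth $g$ by taking limits.

*The grid.* Put $u=\sum_ie^{-i/K}g_i$ and $p=\sum_{i\le K}g_i$. By (7), both are within squared distance $C/\sqrt{\rho K}$ of $g$. The function $u$ is an Ornstein–Uhlenbeck smoothing of $g$, so it is increasing in $X$, $[0,1]$-valued and smooth with bounded gradient.

Let $t=K^3$ and represent $X$ as $t^{-1/2}\sum_rz_r$, with $z_1,\dots,z_t$ independent copies of $X$. Then $p\in\mathcal V_K$. Take the constant one and the $d$ coordinates of $z_r$ as the $r$th dictionary, so that $\Pi_r$ projects onto the affine functions of $z_r$.

Applying (6) to the sections of $u$ shows that $\Pi_ru(\cdot,z_{-r})\in\mathcal K_r$ always holds for $B=2K\ge1+\rho^{-1/2}$. By the addition formula for Hermite polynomials, the squared norm of $g_i$ is distributed over the degrees in $z_r$ according to the binomial law with parameters $i$ and $1/t$. Hence
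$$\delta(u)\le t\sum_ie^{-2i/K}(i/t)^2\|g_i\|^2\le K^2/t=1/K.$$
With $m=\lceil K^{12}\log(d+1)\rceil$, Lemma 3.1 gives a family $\mathcal G$ that approximates $g$ with expected squared error at most $C/\sqrt{\rho K}$. Since $K\le\log d$, a small enough choice of $c$ ensures
$$\log\#\mathcal G\le C(tm)^{K+1}\le(\log d)^{CK}\le\sqrt n.$$

*The estimator.* Use $tm$ observed covariate vectors for the grid. Set aside $t$ further ones, $X_1',\dots,X_t'$, with mean $\bar X'$. Together these use at most $2\sqrt n\le n/2$ observations. Put
$$z_r(x)=t^{-1/2}x+X_r'-\bar X'.$$
For an independent $X$, the vectors $z_r(X)$ are independent copies of $X$, and $t^{-1/2}\sum_rz_r(X)=X$. The functions $x\mapsto v(z_1(x),\dots,z_t(x))$, $v\in\mathcal G$, therefore inherit the approximation bound. Select one by (b), using the remaining data, and apply (a). The risk is at most $C/\sqrt{\rho K}+C/\sqrt n\le C/\sqrt{\rho\Lambda}$. No step of the construction uses $\Sigma$ or $\rho$. ∎

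**Proof of the lower bound in Theorem 2.2.** *The design.* Put
$$b=\lfloor\tfrac12\sqrt{\log d}\rfloor,\qquad K=\lceil\log(64n)/\log b\rceil,\qquad r=\lceil e^{4K}\rceil,\qquad\epsilon=(\log r)^{-1/2}.$$
For large $d$, the hypothesis $\log d\ge(\log n)^2$ gives $K\le b$ and $r5^{Kb}\le d$. Also $K\le C(1+\Lambda)$.

Let $\{\omega_i\}$ be a $1/2$-net of the unit sphere of $\mathbb R^{Kb}$ with at most $5^{Kb}$ points, so that $\max_i\langle\omega_i,h\rangle\ge|h|/2$ for all $h$. Take independent standard Gaussian $Z,\xi_1,\dots,\xi_r\in\mathbb R$ and $\eta_1,\dots,\eta_r\in\mathbb R^{Kb}$. With $\kappa^2=2\rho/(1-\rho)$, define
$$V_j=\kappa Z+\xi_j,\qquad X_{ji}=\frac{V_j+\langle\omega_i,\eta_j\rangle}{\sqrt{\kappa^2+2}}.$$
Repeat coordinates to reach dimension $d$. All variances are one, and all correlations are at least $\kappa^2/(\kappa^2+2)=\rho$. For two points of the support,
$$X\preceq X'\quad\Longrightarrow\quad V_j'-V_j\ge|\eta_j'-\eta_j|/2\ \text{ for all }j.\tag{8}$$
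In particular, $X$ determines all $V_j$ and $\eta_j$.

*Embedding Lipschitz functions.* Define $\tau$ by $1-\Phi(\tau)=1/r$, and let $\chi(x)$ be $(x+2)/4$ truncated to $[0,1]$. Let $u:\mathbb R^{Kb}\to[-1,1]$ be Lipschitz with constant $\sqrt K\le1/(2\epsilon)$. By (8),
$$f_u(X)=\max_j\chi\big((V_j-\tau)/\epsilon+u(\eta_j)\big)$$
is increasing.

Let $E$ be the event that $|\kappa Z|\le\epsilon$, that $|V_J-\tau|\le\epsilon$ for some index $J$, and that $V_j<\tau-3\epsilon$ for all $j\ne J$. Since $\tau\asymp1/\epsilon$, we have $\varphi(\tau+x)\asymp1/(\epsilon r)$ and $1-\Phi(\tau+x)\asymp1/r$ for $|x|\le4\epsilon$. Thus
$$\mathbb P(E)\ge\mathbb P(|\kappa Z|\le\epsilon)\cdot2r\epsilon\min_{|x|\le2\epsilon}\varphi(\tau+x)\cdot\Phi(\tau-4\epsilon)^{r-1}\ge c\min\{1,(\rho\Lambda)^{-1/2}\}.\tag{9}$$

On $E$ we have $4f_u(X)=2+(V_J-\tau)/\epsilon+u(\eta_J)$, and $\eta_J$ is standard Gaussian given $E$. From an estimate $\hat f$, form
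$$\hat u(\eta)=\mathbb E\big[4\hat f(X)-2-(V_J-\tau)/\epsilon\ \big|\ E,\ \eta_J=\eta\big],$$
where the expectation is over the test point, and truncate it to $[-1,1]$. Jensen's inequality gives
$$\|\hat f-f_u\|^2\ge\mathbb P(E)\,\|\hat u-u\|^2/16.\tag{10}$$

*A prior on $u$.* Split $\eta$ into $K$ blocks of length $b$, and let $\Psi(\eta)\in\mathbb R^M$ be their tensor product, where $M=b^K\ge64n$. Its coordinates are orthonormal Hermite polynomials of degree $K$. Draw a standard Gaussian $\theta\in\mathbb R^M$. With $s^2=K/(K+1)$ and $\eta'$ standard Gaussian, put
$$Q_\theta=\langle\theta,\Psi\rangle/\sqrt M,\qquad u_\theta(\eta)=\mathbb E_{\eta'}\operatorname{sign}Q_\theta\big(s\eta+\sqrt{1-s^2}\,\eta'\big).$$
Differentiating the Gaussian kernel shows that $u_\theta$ is Lipschitz with constant $s/\sqrt{1-s^2}=\sqrt K$.

Self-adjointness of the smoothing gives $\langle u_\theta,Q_\theta\rangle=s^K\|Q_\theta\|_1$. A standard Gaussian vector in $\mathbb R^b$ has expected norm at least $b/\sqrt{b+1}$. As $K\le b$,
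$$\mathbb E\langle u_\theta,Q_\theta\rangle\ge s^K\sqrt{2/\pi}\,(1+1/b)^{-K/2}\ge\sqrt{2/\pi}/e>0.29.$$

Let the responses be Bernoulli with regression function $f_{u_\theta}$. Given the training covariates, $\hat u$ ranges over at most $2^n$ fixed functions of norm at most one. The inner product of each with $Q_\theta$ is centred normal with variance at most $1/M$. The Gaussian maximal inequality yields
$$\mathbb E\langle\hat u,Q_\theta\rangle\le\sqrt{2n\log2/M}<0.15.$$
Since $\mathbb E\|Q_\theta\|^2=1$, the Cauchy–Schwarz inequality gives $\mathbb E\|\hat u-u_\theta\|^2\ge0.14^2$. Combine this with (9), (10) and reduction (c). ∎

## Appendix D: Proofs for Section 2.4

**Proof of Theorem 2.3.** *Sufficiency.* Let $d=o(\log n)$ and fix $h\in(0,1)$. Tile $\mathbb R^d$ with cubes of side $h$. The ball of radius $\sqrt d/h$ has probability at least $1-h^2$. By a volume comparison, it meets at most $(C/h^2)^d=n^{o(1)}$ cubes.

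Bracket an increasing $g:\mathbb R^d\to[0,1]$ on each of these cubes by its values at the lowest and highest corners, rounded outwards to multiples of $h$ and capped at one. Elsewhere use the bounds zero and one. This produces $e^{o(n)}$ brackets, each of expected width at most
$$2h+h^2+\mathbb E[g(X+h\mathbf 1)-g(X-h\mathbf 1)]\le3h+h/\sqrt\rho.$$
The last step bounds the total variation distance between the laws of $Z+h/\sqrt\rho$ and $Z-h/\sqrt\rho$.

Apply Hoeffding's inequality to the brackets and then let $h\to0$. The expected supremum, over increasing $g$, of the absolute difference between empirical and true squared loss tends to zero. This holds uniformly over the conditional law of a binary response. Hence every increasing $[0,1]$-valued empirical minimizer has mean squared error tending to zero, uniformly.

Both functions in (1) are such minimizers, with the conventions $\max\emptyset=0$ and $\min\emptyset=1$. The IDR prediction always lies between them. Integration over the threshold gives uniform consistency.

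*Necessity and part ii).* Write the test point as $X=W+S\mathbf 1$, where $S$ is the average of its coordinates, and similarly $X_i=W_i+S_i\mathbf 1$. The variable $S$ is independent of $W$ and centred normal with variance at most one. Let $Y=1\{S>0\}$. This is an increasing function of $X$, so IDR fits the training responses exactly.

For $a>0$, let $G$ be the event that every vector $W_i-W$ has a coordinate above $2a$ and a coordinate below $-2a$. Suppose that $G$ holds and $|s|\le a$. Then every training point below $W+s\mathbf 1$ has $S_i<-a$ and response zero. Likewise, every training point above it has response one.

The predicted probability is therefore one if there are only successors, zero if there are only predecessors, $1/2$ if there are both, and the empirical frequency if there are neither. As $s$ increases, predecessors are gained and successors are lost, so the last two cases cannot both occur on the same line. The prediction is thus *nonincreasing* in $s\in[-a,a]$. Its squared errors at $s$ and $-s$ sum to at least $1/2$. By the symmetry of $S$, the risk is at least
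$$\tfrac14\,(2\Phi(a)-1)\,\mathbb P(G).\tag{11}$$

The vector $W_i-W$ has the law of $\sqrt{2(1-\rho)}\,(\zeta-\bar\zeta\mathbf 1)$, with $\zeta$ standard Gaussian. Put $x=2a/\sqrt{2(1-\rho)}$. Then
$$\mathbb P(G^c)\le2n\,\mathbb P\big(\max_j\zeta_j-\bar\zeta\le x\big)\le2n\min\{(2x)^{d-1},\ 2\Phi(x)^d\}.$$
For the first bound in the minimum, note that the event describes a simplex of volume $\sqrt d\,(dx)^{d-1}/(d-1)!$ in the hyperplane orthogonal to $\mathbf 1$, where the density is at most $(2\pi)^{-(d-1)/2}$. For the second, intersect with the independent event $\bar\zeta\le0$.

If $d/\log n$ is bounded below along a subsequence, a small fixed $a$ gives $\mathbb P(G)\to1$ along it, and (11) rules out consistency. If $d/\log n\to\infty$, then $\mathbb P(G)\to1$ for every $a$. Letting $a\to\infty$ proves ii). ∎

**Proof of Corollary 2.4.** Both minimax risks are nondecreasing in $d$. For $R_n$, simulate additional covariates from their conditional law and average the estimator over them. For $R_n^*$, repeat coordinates.

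Sufficiency now follows from Theorem 2.1 in dimension $\max(d,n)$, and from Theorem 2.2 in dimension $\max(d,\lceil e^{(\log n)^2}\rceil)$. If either condition fails, the corresponding theorem applies along a subsequence and bounds the risk away from zero there. ∎
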